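# All Generalized Nash Equilibria of a Monotone Linear-Quadratic Game in Smoothed Polynomial Time, for Fixed Numbers of Players and Coupling Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of the entire solution set of a monotone linear-quadratic generalized Nash equilibrium problem with bounded polyhedral strategy sets. Let $d$ be the number of coupling constraints summed over the players, so that $d=Nm$ when $N$ players share $m$ constraints. Suppose that the data are normalized and that independent noise of magnitude $\sigma$ is added to the linear cost terms, to the players' own coefficients in the coupling constraints, and, outwardly, to the right-hand sides of the individual constraints. We show that a price-directed search finds the exact equilibrium set of the perturbed game, as a union of polytopes, in expected time polynomial in the input size and $1/\sigma$, with exponent $O(d)$. The constraints need not be shared, and neither strong monotonicity nor a bound on the prices is assumed. Without noise, deciding whether there is a second equilibrium is NP-complete, even for two players with one shared constraint and a common strictly convex cost. With noise, the exponent $O(d)$ is optimal in order: unconditionally for listing the polytopes, and under the randomized Exponential Time Hypothesis for deciding uniqueness.

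**Key words.** Generalized Nash equilibrium, price-directed parametrization, linear complementarity problem, smoothed analysis, computational complexity.

## 1 Introduction

In a generalized Nash equilibrium problem (GNEP), the strategies available to a player depend on those chosen by the rivals [13]. When the coupling constraints are shared, one generalized Nash equilibrium (GNE) can be obtained from a variational inequality (VI) [12, 26]. For monotone linear-quadratic games, computing this *variational equilibrium* is a convex quadratic program; see [4]. The other GNEs, however, often form a continuum, which may be disconnected [20].

Nabetani, Tseng and Fukushima [25] set out to find these other equilibria. They showed that, under constraint qualifications, all GNEs occur among the solutions of VIs parametrized by prices or by resource allocations, and they sampled the parameters. They left open how large the price range must be, how to search it efficiently in larger games, and whether the approach extends to constraints that are not shared.

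Migot and Cojocaru [23] extended the parametrization to non-shared constraints. Other methods for finding all GNEs, or approximating their set, are given in [7, 10, 11, 14, 16], and recent work on linear-quadratic games enumerates combinations of active constraints [3, 19]. To our knowledge, none of these methods is known to compute the exact GNE set of a general monotone linear-quadratic game in polynomial time, in the worst case or after perturbation, even for two players and one shared constraint. A small number of prices does not help in an obvious way, since a linear program with one parameter can have exponentially many optimal bases [24].

In this paper we determine the complexity of this task, up to a constant factor in the exponent, in the smoothed framework of Spielman and Teng [28]. Let $d$ be the total number of prices, and let $\kappa$ bound the dimensions of the game and the inverse of the noise level. For normalized monotone linear-quadratic games with bounded strategy sets, perturbed as in Assumption B below, we prove the following.

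1. The GNE set is a union of at most $\kappa^{54d}$ polytopes in expectation. It can be computed exactly in expected time $\kappa^{O(d)}$ times a polynomial in the input length (Theorem 3.2). The Hessians and the matrices of the individual constraints are not perturbed, and no condition number enters the bound.
2. If each player has at most $m$ coupling constraints and the noise is not rounded, then prices up to $\rho$ yield all GNEs with probability at least $1-\kappa^{22m}/\rho$ (Theorem 3.3).
3. The noise cannot be dispensed with unless P = NP, even for two players and one shared constraint (Theorem 4.1). The exponent must grow linearly with $d$ (Corollary 4.1).

The search itself follows the enumeration of regions in multiparametric programming [1, 8]. Our main contribution is the bound on the number of regions. The closest smoothed analyses that we know of concern the one-parameter Lasso path with a perturbed design matrix [22], the simplex method with perturbed right-hand sides [2], and Pareto sets of integer programs with a fixed number of objectives [5]. As in [22], we cover the parameter space by a grid and count locally. The local count in [22] uses strong convexity. We replace it by a volume comparison that needs only monotonicity. A second difficulty is particular to games: the prices of different players are unbounded and can have unrelated magnitudes, while dividing the players' costs by different weights destroys monotonicity [25, Subsection 3.3]. We overcome it by truncating the prices and rescaling strategies and costs symmetrically.

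Section 2 states the model. Section 3 presents the method and the upper bounds, Section 4 proves the lower bounds, and Section 5 discusses limitations.

Our notation is as follows. We write $[k]=\{1,\dots,k\}$, $\mathbf 1$ for a vector of ones, $\mathrm{Id}$ for an identity matrix, and $\|\cdot\|$ for the Euclidean norm. A square matrix $M$, not necessarily symmetric, is positive semidefinite if $z^TMz\ge0$ for all $z$, and positive definite if the inequality is strict for $z\neq0$. A density on $\Re$ is unimodal if it is nondecreasing up to some point and nonincreasing thereafter.

## 2 Problem Formulation and Assumptions

Player $\nu\in[N]$ chooses $x_\nu\in\Re^{n_\nu}$ and, given the rivals' strategies $x_{-\nu}$, solves

$$
\begin{aligned}
\text{minimize}_{x_\nu}\quad&\tfrac12x_\nu^TQ_{\nu\nu}x_\nu+(Q_{\nu,-\nu}x_{-\nu}+q_\nu)^Tx_\nu\\
\text{subject to}\quad&x_\nu\in X_\nu:=\{x_\nu\ge0\mid A_\nu x_\nu\le a_\nu\},\\
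&g_\nu(x):=B_\nu x_\nu+C_\nu x_{-\nu}-b_\nu\le0,
\end{aligned}\tag{1}
$$

where $A_\nu$ has $l_\nu$ rows and $B_\nu$ has $m_\nu$ rows. A GNE is a profile $x$ in which every $x_\nu$ solves (1). We denote the set of GNEs by $\mathrm{SOL}^{\mathrm{GNEP}}$ and put

$$n:=\sum_\nu n_\nu,\qquad l:=\sum_\nu l_\nu,\qquad d:=\sum_\nu m_\nu\ge1 .$$

The constraints are *shared* if $g_1=\dots=g_N$, in which case $m_\nu=m$ and $d=Nm$. Let $Q$ be the block matrix $(Q_{\nu\nu'})$, let $A$ and $B$ be block diagonal with blocks $A_\nu$ and $B_\nu$, and let $q,a,g$ be the stacked vectors. Put $X:=\prod_\nu X_\nu$.

**Assumption A.** *Each $Q_{\nu\nu}$ is symmetric, $Q$ is positive semidefinite, and $X$ is nonempty and bounded.*

Problem (1) is then convex with linear constraints. Hence $x$ is a GNE if and only if there are multipliers $\mu\in\Re^l$ and $\lambda\in\Re^d$ satisfying the Karush-Kuhn-Tucker (KKT) conditions

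$$0\le x\perp u:=Qx+q+B^T\lambda+A^T\mu\ge0,\qquad 0\le\mu\perp v:=a-Ax\ge0,\tag{2}$$

$$0\le\lambda\perp g(x)\le0.\tag{3}$$

The random model has a noise level $\sigma\in(0,1]$ and a rounding tolerance $\zeta\ge0$.

**Assumption B.** *The matrices $Q$ and $A$ are deterministic, and the following hold.*

*(a) In every realization, the entries of $Q,A,q,B$ lie in $[-1,1]$, $X\subseteq[0,1]^n$, and some $\hat x\ge0$ satisfies $A\hat x+\sigma\mathbf 1\le a$.*

*(b) There are random $q^\circ,a^\circ,B_1^\circ,\dots,B_N^\circ$ whose entries are mutually independent and have unimodal densities bounded by $1/\sigma$. Each entry of $q,a,B_1,\dots,B_N$ is within $\zeta$ of the corresponding one of these.*

The data $C_\nu$ and $b_\nu$ are arbitrary and may depend on the noise, as $C_\nu$ does in the shared case.

For a typical instance of the model, start from any game satisfying Assumption A, suitably scaled. Add uniform noise from $[-\sigma/2,\sigma/2]$ to the entries of $q$ and $B_\nu$, and from $[\sigma,2\sigma]$ to those of $a$. Any point of the original $X$ then serves as $\hat x$, so the original $X$ may have empty interior. The tolerance $\zeta$ allows the noise to be rounded to finitely many bits. Bounded unimodal densities are also used in [5], and outward perturbation of constraints in [2].

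All our bounds are expressed through the integer

$$\kappa:=\max\{n+l,\ d,\ \lceil1/\sigma\rceil,\ 10\}.$$

**Lemma 2.1.** *Under Assumption B(a), every solution of (2) satisfies*

$$\|Qx+q\|_\infty\le\kappa,\qquad \|\mu_\nu\|_\infty\le\kappa^3(1+\|\lambda_\nu\|_\infty),\quad\nu\in[N].$$

*Proof.* The first bound holds because $x\in[0,1]^n$ and $n+1\le n+l$. Next, (2) gives $u_\nu^T(\hat x_\nu-x_\nu)\ge0$ and

$$\mu_\nu^TA_\nu(\hat x_\nu-x_\nu)=\mu_\nu^T(A_\nu\hat x_\nu-a_\nu)\le-\sigma\|\mu_\nu\|_1 .$$

Since $\hat x$ also lies in $[0,1]^n$, we obtain

$$\sigma\|\mu_\nu\|_1\le\|(Qx+q)_\nu+B_\nu^T\lambda_\nu\|_1\le\kappa^2(1+\|\lambda_\nu\|_\infty).\qquad\square$$

## 3 A Parametrized VI Approach to All GNEs

### 3.1 Price-Directed Cells

For a fixed price vector $\lambda\in\Re^d_+$, system (2) is the KKT condition of the VI on $X$ with mapping $x\mapsto Qx+q+B^T\lambda$. This is the price-directed parametrization of [25], with the coupling constraints removed from the feasible set. Put $k:=n+l$, $z:=(x,\mu)$ and $w:=(u,v)$. Then (2) is the linear complementarity problem (LCP)

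$$0\le z\perp w=Mz+c\ge0,\qquad M=\begin{pmatrix}Q&A^T\\-A&0\end{pmatrix},\qquad c=\begin{pmatrix}q+B^T\lambda\\a\end{pmatrix}.$$

It is solvable because $X$ is a nonempty polytope. Its solution set is convex because $M$ is positive semidefinite [9, Section 3.1].

For $I\subseteq[k]$ and $K\subseteq[d]$, define the polyhedra

$$
\begin{aligned}
S_I&:=\{(z,w,\lambda)\ge0\mid w=Mz+c,\ \ w_j=0\ (j\in I),\ \ z_j=0\ (j\notin I)\},\\
S_{I,K}&:=\{(z,w,\lambda)\in S_I\mid g(x)\le0,\ \ g(x)_i=0\ (i\in K),\ \ \lambda_i=0\ (i\notin K)\}.
\end{aligned}
$$

We call $S_I$ a *cell*, and put $\mathcal I:=\{I\mid S_I\ne\emptyset\}$. Degenerate and lower-dimensional cells are included. Let $G_{I,K}$ be the projection of $S_{I,K}$ onto the $x$-space; it is a polytope, possibly empty. As in [25, Subsection 3.4.3], the KKT conditions give

$$\mathrm{SOL}^{\mathrm{GNEP}}=\bigcup_{I\in\mathcal I}\ \bigcup_{K\subseteq[d]}G_{I,K}.\tag{4}$$

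The set (4) may be disconnected. The union of the cells is connected, however, and the following method exploits this.

**Algorithm 1.**

1. Solve (2) with $\lambda=0$, and start a list with $I=\{j\mid z_j>0\}$.
2. For each listed $I$ and each $j\in[k]$, form $I'$ by adding $j$ to $I$ or removing it. Test by linear programming whether $S_{I'}\ne\emptyset$, and if so add $I'$ to the list unless it is already there.
3. For each listed $I$ and each $K\subseteq[d]$, output the system defining $S_{I,K}$ if it is feasible.

**Lemma 3.1.** *Let $S$ be the union of finitely many nonempty polyhedra, and let $\pi$ be a linear map whose fibers in $S$ are convex. Put two of the polyhedra in the same class if they are joined by a chain in which consecutive members intersect. Then the connected components of $\pi(S)$ are the images of the unions of the classes, and distinct classes give distinct components.*

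*Proof.* The image of each class is connected, and it is closed because it is a finite union of polyhedra. The unions of the classes are closed and pairwise disjoint, so a convex fiber meets only one of them. Hence the images are pairwise disjoint. $\square$

**Theorem 3.1.** *Under Assumption A, Algorithm 1 outputs all nonempty $S_{I,K}$. It solves one monotone LCP and at most $(k+2^d)|\mathcal I|$ linear programs.*

*Proof.* Apply Lemma 3.1 to the nonempty cells and the projection onto $\lambda$. The image is $\Re^d_+$, so there is a single class. If a point belongs to $S_I\cap S_{I'}$, then $z_j=w_j=0$ for all $j$ in the symmetric difference of $I$ and $I'$. The point therefore belongs to $S_{I''}$ whenever $I\cap I'\subseteq I''\subseteq I\cup I'$. Thus $\mathcal I$ is connected under changes of a single index, and Step 2 lists all of it. The count is immediate. $\square$

### 3.2 Approximate Solutions of a Random Monotone LCP

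We now show that, for a random right-hand side, the *approximate* solutions of a monotone LCP use only a bounded expected number of index sets, provided that the tolerance is inverse polynomial. The weights $t_j$ below will be used in Subsection 3.3, and the set $J$ in Subsection 3.4.

**Lemma 3.2.** *Let $\kappa\ge\max\{k,10\}$, and let $M\in[-1,1]^{k\times k}$ be positive semidefinite. Let $t_1,\dots,t_k\ge1$, and let $c\in\Re^k$ have independent entries, where $c_j$ has a unimodal density bounded by $\kappa/t_j$. Fix $J\subseteq[k]$ and $0<s\le\kappa^{-15}$. Call $I\subseteq[k]$ attained if there are $z,w\ge0$ with*

$$
\begin{gathered}
\|w-Mz-c\|_\infty\le s,\qquad z_j\le\kappa^4t_j\ \ (j\in[k]),\\
w_j=0\ \ (j\in I\cup J),\qquad z_j=0\ \ (j\notin I\text{ or }j\in J).
\end{gathered}
$$

*Then the expected number of attained sets is at most $8(\kappa^{15}s)^{|J|}$.*

*Proof.* Put $\delta:=\kappa^{-7}$ and $\eta:=\kappa^{-4}$. We cover the right-hand sides that attain $I$ by small sets, which may overlap heavily. We compare each of them with a nearby set belonging to the LCP with matrix $M+\delta\,\mathrm{Id}$. The latter sets do not overlap.

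*Step 1: regularization.* Fix $I$. For $y\in\Re^k$, let $z$ agree with $y$ on $I$ and vanish elsewhere, and let $w=y-z$. Define matrices $H_I$ and $H_I^\delta$ by

$$H_Iy:=w-Mz,\qquad H_I^\delta y:=w-(M+\delta\,\mathrm{Id})z .$$

Outside $I$, both vectors equal $y_{I^c}-M_{I^cI}y_I$. On $I$ they equal $-M_{II}y_I$ and $-(M_{II}+\delta\,\mathrm{Id})y_I$, respectively. By positive semidefiniteness,

$$\|(M_{II}+\delta\,\mathrm{Id})y_I\|^2\ge\|M_{II}y_I\|^2+\delta^2\|y_I\|^2 .$$

Since the spectral norm of $M$ is at most $\kappa$, it follows that

$$\|H_Iy\|\le\|H_I^\delta y\|,\qquad\|y\|\le\Big(\frac1\delta+1+\frac\kappa\delta\Big)\|H_I^\delta y\|\le\frac{3\kappa}\delta\|H_I^\delta y\|.$$

Thus the ordered singular values of $H_I$ are bounded by those of $H_I^\delta$, and the latter are at least $\delta/(3\kappa)$. A minor of order $k-i$ is bounded in absolute value by the product of the $k-i$ largest singular values. Consequently,

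$$|\text{any minor of }H_I\text{ of order }k-i|\le(3\kappa/\delta)^i\,|\det H_I^\delta|.\tag{5}$$

*Step 2: covering.* Consider the cubes $\Gamma=y^0+[0,\eta]^k$, where $y^0$ is a nonnegative integer vector times $\eta$, with $y^0_J=0$ and $y_j^0\le\kappa^4t_j$ for $j\in I$. Define

$$Z_{I,\Gamma}:=H_I\{y\in\Gamma\mid y_J=0\}+[-s,s]^k,\qquad P_{I,\Gamma}:=H_I^\delta\,\Gamma .$$

If $I$ is attained, then $c\in Z_{I,\Gamma}$ for some such $\Gamma$.

The parallelepipeds $P_{I,\Gamma}$ have pairwise disjoint interiors, over all pairs $(I,\Gamma)$. Indeed, an LCP with the positive definite matrix $M+\delta\,\mathrm{Id}$ has a unique solution [9, Section 3.1]. For a right-hand side in the interior of $P_{I,\Gamma}$, this solution has $z+w$ in the interior of $\Gamma$ and $z$ with support $I$. It therefore determines $I$ and $\Gamma$.

*Step 3: volumes.* The set $Z_{I,\Gamma}$ is a zonotope. Its generators are $\eta$ times the columns of $H_I$ outside $J$, and $2s$ times the unit vectors. The volume of a zonotope in $\Re^k$ is the sum of the absolute determinants of all $k$-element subsets of its generators [27].

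Every such subset contains some number $i\ge|J|$ of the scaled unit vectors. For given $i$ there are at most $\binom ki^2\le\kappa^{2i}/i!$ subsets. By (5),

$$
\begin{aligned}
\operatorname{vol}Z_{I,\Gamma}&\le\sum_{i\ge|J|}\frac{\kappa^{2i}}{i!}\,\eta^{k-i}(2s)^i\Big(\frac{3\kappa}\delta\Big)^i|\det H_I^\delta|\\
&=\operatorname{vol}P_{I,\Gamma}\sum_{i\ge|J|}\frac{(6\kappa^{14}s)^i}{i!}\ \le\ e\,(\kappa^{15}s)^{|J|}\operatorname{vol}P_{I,\Gamma}.
\end{aligned}\tag{6}
$$

*Step 4: densities.* The entries of $H_I$ lie in $[-1,1]$. Hence any point of $Z_{I,\Gamma}$ and any point of $P_{I,\Gamma}$ differ in coordinate $j$ by at most

$$s+\kappa\eta+\delta(\kappa^4t_j+\eta)\le4\kappa^{-3}t_j .$$

Let $f_j$ be the density of $c_j$, and let $f_j^*(\xi)$ be the supremum of $f_j$ within distance $4\kappa^{-3}t_j$ of $\xi$. By unimodality,

$$\int f_j^*\le1+8\kappa^{-3}t_j\cdot\kappa/t_j=1+8\kappa^{-2}.$$

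The product $f^*$ of the $f_j^*$ thus has integral at most $\exp(8/\kappa)\le e$. Every value of $f^*$ on $P_{I,\Gamma}$ bounds the density of $c$ throughout $Z_{I,\Gamma}$. Together with (6), this yields

$$\Pr[c\in Z_{I,\Gamma}]\le e\,(\kappa^{15}s)^{|J|}\int_{P_{I,\Gamma}}f^*.$$

Summing over $(I,\Gamma)$ and using Step 2 gives the bound $e^2(\kappa^{15}s)^{|J|}$. $\square$

### 3.3 The Expected Number of Cells

The next theorem is our main result. It covers the whole unbounded price space.

**Theorem 3.2.** *Suppose that Assumptions A and B hold with $\zeta\le\kappa^{-34}$. Then*

$$\mathbb E|\mathcal I|\le\kappa^{53d}.$$

*In particular, (4) contains at most $\kappa^{54d}$ nonempty polytopes in expectation. If the data are rational, of total binary length at most $L$ in every realization, then Algorithm 1 computes $\mathrm{SOL}^{\mathrm{GNEP}}$ exactly in expected time $\kappa^{O(d)}L^{O(1)}$.*

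*Proof.* Put $T:=\kappa^{34}$, and let $\mathcal G$ be the set of vectors in $[0,T]^d$ whose entries are multiples of $\kappa^{-17}$.

*Step 1: an LCP for each grid point.* Fix $\hat\lambda\in\mathcal G$ and set

$$t_\nu:=\max\{1,\|\hat\lambda_\nu\|_\infty\}^{1/2}\in[1,\kappa^{17}].$$

Let $M'$ be obtained from $M$ by replacing each block $Q_{\nu\nu'}$ with $Q_{\nu\nu'}/(t_\nu t_{\nu'})$. This is a congruence transformation of $Q$, so $M'$ is positive semidefinite. Its entries lie in $[-1,1]$. Let $c'$ have the blocks

$$\big(q_\nu^\circ+(B_\nu^\circ)^T\hat\lambda_\nu\big)/t_\nu\qquad\text{and}\qquad t_\nu a_\nu^\circ$$

in the positions of $x_\nu$ and $\mu_\nu$, respectively. Give all these positions the weight $t_\nu$.

If $t_\nu=1$, condition on $B_\nu^\circ$. If $t_\nu>1$, choose $i$ with $\hat\lambda_{\nu,i}=t_\nu^2$, and condition on $q_\nu^\circ$ and on all rows of $B_\nu^\circ$ except row $i$. In either case, each entry of $c'$ belonging to player $\nu$ is a constant plus $t_\nu$ times one of the remaining random entries, a different one for each entry of $c'$. Lemma 3.2 therefore applies to $(M',c')$ with $J=\emptyset$ and $s=\kappa^{-15}$. After averaging over the conditioning, the expected number of sets attained for $\hat\lambda$ is at most 8.

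*Step 2: every cell is attained for some grid point.* Let $(x,\mu,u,v,\lambda)\in S_I$. Truncate the prices player by player, using

$$\alpha_\nu:=\min\{1,\ T/\|\lambda_\nu\|_\infty\},$$

with $\alpha_\nu=1$ if $\lambda_\nu=0$. Round each $\alpha_\nu\lambda_\nu$ to the nearest grid vector to obtain $\hat\lambda\in\mathcal G$. Note that $\alpha_\nu<1$ implies $t_\nu=\kappa^{17}$. Define $z'=(x',\mu')$ and $w'=(u',v')$ by

$$x'_\nu=t_\nu x_\nu,\qquad v'_\nu=t_\nu v_\nu,\qquad\mu'_\nu=\frac{\alpha_\nu}{t_\nu}\mu_\nu,\qquad u'_\nu=\frac{\alpha_\nu}{t_\nu}u_\nu .$$

These vectors are nonnegative and have the same zero entries as $z$ and $w$. Clearly $\|x_\nu'\|_\infty\le t_\nu$. Since $\alpha_\nu\|\lambda_\nu\|_\infty\le2t_\nu^2$, Lemma 2.1 gives $\|\mu'_\nu\|_\infty\le3\kappa^3t_\nu\le\kappa^4t_\nu$.

It remains to bound $w'-M'z'-c'$. Its block in the positions of $\mu_\nu$ is $t_\nu(a_\nu-a_\nu^\circ)$, with entries at most $\kappa^{-17}$ in absolute value. Its block in the positions of $x_\nu$ is

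$$\frac1{t_\nu}\Big[(\alpha_\nu-1)(Qx+q)_\nu+B_\nu^T(\alpha_\nu\lambda_\nu-\hat\lambda_\nu)+(q_\nu-q_\nu^\circ)+(B_\nu-B_\nu^\circ)^T\hat\lambda_\nu\Big].$$

The first term vanishes unless $t_\nu=\kappa^{17}$, so by Lemma 2.1 it contributes at most $\kappa^{-16}$ to each entry. The second contributes at most $\kappa\cdot\kappa^{-17}$. The last two contribute at most $\zeta(1+\kappa t_\nu^2)/t_\nu\le2\kappa^{-16}$. The total is at most $4\kappa^{-16}\le\kappa^{-15}$, so $I$ is attained for $\hat\lambda$.

*Step 3: conclusion.* Steps 1 and 2 give

$$\mathbb E|\mathcal I|\le8|\mathcal G|=8(\kappa^{51}+1)^d\le\kappa^{53d}.$$

There are $2^d\le\kappa^d$ choices of $K$. Linear programs and convex quadratic programs can be solved exactly in polynomial time [21]. The monotone LCP in Algorithm 1 is the convex quadratic program of minimizing $z^T(Mz+c)$ subject to $z\ge0$ and $Mz+c\ge0$. The time bound now follows from Theorem 3.1. $\square$

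Several global questions about the game can then be answered exactly.

**Corollary 3.1.** *Under the assumptions of Theorem 3.2, and within the same expected time, one can*

*(a) decide whether there is no GNE, exactly one, or more than one;*

*(b) minimize a given convex quadratic function over $\mathrm{SOL}^{\mathrm{GNEP}}$, its description being counted in $L$;*

*(c) find the connected components of $\mathrm{SOL}^{\mathrm{GNEP}}$.*

*Proof.* For (a), minimize and maximize each coordinate of $x$ over each nonempty $S_{I,K}$. For (b), solve a convex quadratic program over each of them.

For (c), note that the solutions of (2) and (3) with a fixed $x$ form a convex set. Lemma 3.1 thus applies to the nonempty $S_{I,K}$ and the projection onto $x$. As in the proof of Theorem 3.1, two intersecting polyhedra are joined by a chain through their common point in which one index of $I$ or $K$ changes at a time. The classes are therefore found with $k+d$ intersection tests per polyhedron. $\square$

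**Remark 3.1.** The noise in $B$ is used only for large prices. Suppose that $B$ is deterministic, that $q$ and $a$ are as in Assumption B with $\zeta=0$, and that we restrict $\lambda$ to $[0,\rho]^d$ for an integer $\rho\ge1$. Apply Lemma 3.2 with $\kappa\rho$ in place of $\kappa$, unit weights, and a grid of mesh $(\kappa\rho)^{-16}$. This bounds the expected number of cells by $(\kappa\rho)^{19d}$. All GNEs having prices at most $\rho$ can thus be found without disturbing the structure of the coupling constraints.

### 3.4 The Size of the Price Range

In the shared case, a GNE with multiplier $\lambda$ solves the price-directed VI of [25] with parameter $\omega=\lambda$ [25, Theorem 3.2]. Theorem 3.4 of [25] shows, under a constraint qualification, that a bounded parameter set suffices for a bounded GNE set, but it gives no bound. The next result supplies one in the random model. Its exponent does not depend on the number of players.

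**Theorem 3.3.** *Suppose that Assumptions A and B hold with $\zeta=0$, and let $m:=\max_\nu m_\nu$. For every integer $\rho\ge1$, with probability at least $1-\kappa^{22m}/\rho$, every GNE has a multiplier $\lambda\in[0,\rho]^d$.*

*Proof.* We may assume $\rho\ge\kappa^{22}$, so that $s:=2\kappa/\rho\le\kappa^{-15}$. Suppose that some GNE $x$ has no such multiplier. For each $\nu$, choose $(u_\nu,\lambda_\nu,\mu_\nu)$ to be a basic nonnegative solution of

$$u_\nu-B_\nu^T\lambda_\nu-A_\nu^T\mu_\nu=(Qx+q)_\nu ,$$

using only the variables that complementarity permits to be positive. It has at most $n_\nu$ nonzero entries. For some $\nu$ we have $t:=\|\lambda_\nu\|_\infty>\rho$. Let $K$ be the support of this $\lambda_\nu$, and put $j:=|K|\ge1$.

Choose a basic nonnegative solution $(\tilde x,\tilde v)$ of $A_\nu\tilde x+\tilde v=a_\nu$ whose support is contained in that of $(x_\nu,v_\nu)$. It has at most $l_\nu$ nonzero entries. The vectors

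$$z:=(\tilde x,\ \mu_\nu/t),\qquad w:=(u_\nu/t,\ \tilde v)$$

are complementary and have at most $n_\nu+l_\nu-j$ nonzero entries between them. Hence both vanish on some set $J$ of $j$ indices. By Lemma 2.1, $\|z\|_\infty\le\kappa^4$.

Round the entries of $\lambda_\nu/t$ to the nearest multiples of $1/\rho$. The result $\hat\lambda$ is supported in $K$ and has largest entry 1. Moreover,

$$\left\|w-\begin{pmatrix}0&A_\nu^T\\-A_\nu&0\end{pmatrix}z-\begin{pmatrix}B_\nu^T\hat\lambda\\a_\nu\end{pmatrix}\right\|_\infty\le\frac\kappa t+\frac\kappa\rho\le s.$$

For fixed $(\nu,K,J,\hat\lambda)$, condition on all rows of $B_\nu$ except one at which $\hat\lambda$ equals 1. Lemma 3.2, with unit weights, bounds the probability that such $z$ and $w$ exist by $8(2\kappa^{16}/\rho)^j$.

For given $j$, there are at most $\kappa^{2j+1}$ choices of $(\nu,K,J)$, and then at most $j(\rho+1)^{j-1}\le\kappa(2\rho)^{j-1}$ choices of $\hat\lambda$. The failure probability is therefore at most

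$$\sum_{j=1}^m\frac{4\kappa^2(4\kappa^{18})^j}{\rho}\le\frac{\kappa^{22m}}\rho.\qquad\square$$

## 4 Lower Bounds

Deciding whether a bimatrix game has a second equilibrium is NP-complete [18]. This says nothing about strongly monotone games, which have a unique equilibrium in the absence of coupling constraints. In this section all players minimize the same strictly convex quadratic function over a box, subject to shared constraints. The variational equilibrium is then the unique joint minimizer, and all the hardness comes from the shared constraints.

### 4.1 Games That Evaluate Networks

We simulate a piecewise linear circuit by squared residuals with rapidly decreasing weights, a device used for box-constrained quadratic programs in [15]. The output of the circuit will determine whether the shared constraints can bind.

Let $N\ge2$, $m\ge1$ and $p:=(N-1)m$. Write $[t]_0^1:=\min\{1,\max\{0,t\}\}$. A *network* has inputs $\beta\in[0,1]^p$ and nodes $j\in[r]$, each with a level $D_j\in[D]$. Node $j$ has the value $[L_j]_0^1$, where $L_j$ is an affine function, with integer coefficients, of the inputs and of the nodes of lower level. The value of node $r$ is denoted by $h(\beta)$. We require that

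$$h(\beta)=0\quad\text{whenever }\beta\ge\tfrac34\mathbf 1.\tag{7}$$

Let $U\ge10$ be an integer that bounds both $p+r+m$ and the sum of the absolute values of all coefficients and constants in $L_1,\dots,L_r$. Put

$$\alpha:=U^{-(D+3)},\qquad\sigma:=\alpha^{D+4}.$$

Player $\nu<N$ controls $\beta_\nu=(\beta_{\nu,1},\dots,\beta_{\nu,m})$. Player $N$ controls $y\in\Re^r$ and $\gamma\in\Re^m$. Every variable is restricted to $[0,1]$. In this section $g_i$ denotes the $i$th shared constraint function, and the constraints are

$$g_i(x):=\gamma_i+\frac1{4N}\sum_{\nu<N}\beta_{\nu,i}-\frac12\le0,\qquad i\in[m].$$

With $R_i(x):=g_i(x)+\frac18(\frac12-y_r)$, the common cost is

$$\Theta(x):=\frac\alpha2\|\beta-2\cdot\mathbf 1\|^2+\sum_{j=1}^r\frac{\alpha^{D_j+1}}2\big(y_j-L_j(\beta,y)\big)^2+\frac{\alpha^{D+2}}2\sum_{i=1}^mR_i(x)^2 .$$

The expressions being squared form an affine map of $x=(\beta,y,\gamma)$ with unit triangular linear part, so $\Theta$ is strictly convex. The entries of its Hessian and of its linear term lie in $[-1,1]$. On the unit box, $|y_j-L_j|\le2U$ and $|R_i|\le1$.

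A *$\sigma$-perturbation* of this game changes each linear cost coefficient, and each coefficient of a variable in a shared constraint, by at most $\sigma$. It also replaces each upper bound by a number in $[1-\sigma,1]$. We denote the perturbed functions by $\tilde\Theta$ and $\tilde g_i$, and note that $|\tilde g_i-g_i|\le U\sigma$ on the box.

**Proposition 4.1.** *In every $\sigma$-perturbation, the following hold.*

*(a) The variational equilibrium has $\beta\ge(1-\sigma)\mathbf 1$, and hence $h(\beta)=0$.*

*(b) Every other GNE has $h(\beta)>1/4$.*

*(c) Every $\beta\in[0,3/4]^p$ with $h(\beta)\ge3/4$ is part of a GNE.*

*Proof.* Fix $\beta$ within its bounds. The choice $(y,\gamma)=0$ is feasible for player $N$. Let $(y,\gamma)$ be a best response, with multiplier $\lambda_N$ for the shared constraints.

Feasibility keeps $\gamma_i$ strictly below its upper bound. If constraint $i$ is active, then $\gamma_i\ge\frac14-U\sigma>0$. The KKT condition for $\gamma_i$ therefore gives

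$$\alpha^{D+2}R_i+\lambda_{N,i}+\varepsilon_i\ge0,\qquad|\varepsilon_i|\le\sigma(1+m\|\lambda_N\|_\infty),\tag{8}$$

with equality if constraint $i$ is active. If $\lambda_N\ne0$, applying this equality to a largest entry shows that $(1-m\sigma)\|\lambda_N\|_\infty\le\alpha^{D+2}+\sigma$. Thus $\|\lambda_N\|_\infty\le1$ and $|\varepsilon_i|\le2U\sigma$.

The derivative of player $N$'s Lagrangian with respect to $y_j$ is $\alpha^{D_j+1}(y_j-L_j)$ plus a remainder. The remainder comes from nodes of higher level, from the $R_i$, and from the perturbation. Its absolute value is at most

$$2U^2\alpha^{D_j+2}+U\alpha^{D+2}+2U\sigma\le3U^2\alpha^{D_j+2}.$$

Hence $y_j$ is within $3U^2\alpha+\sigma\le4U^2\alpha$ of $[L_j(\beta,y)]_0^1$. Errors are amplified by a factor of at most $U$ from one level to the next, so

$$|y_r-h(\beta)|\le8U^{D+1}\alpha<\tfrac18 .$$

If constraint $i$ is active, (8) gives $R_i\le2U\alpha^2$, while $g_i\ge-U\sigma$. It follows that $y_r>3/8$. If constraint $i$ is inactive, then $\lambda_{N,i}=0$, so $R_i\ge-2U\alpha^2$, while $g_i\le U\sigma$. It follows that $y_r<5/8$. We conclude that, at a best response of player $N$,

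$$
\begin{aligned}
h(\beta)\le\tfrac14&\ \Longrightarrow\ \text{all shared constraints are inactive},\\
h(\beta)\ge\tfrac34&\ \Longrightarrow\ \text{all shared constraints are active}.
\end{aligned}\tag{9}
$$

For the other players, $\partial\tilde\Theta/\partial\beta_{\nu,i}$ is within $3U^2\alpha^2$ of $\alpha(\beta_{\nu,i}-2)$. Thus, throughout the box,

$$f_\nu:=-\nabla_{\beta_\nu}\tilde\Theta\in[\alpha/2,\,3\alpha]^m.\tag{10}$$

To prove (a), set $\beta$ to its upper bounds and let player $N$ respond optimally. By (7) and (9), the shared constraints are inactive. By (10), the resulting point satisfies the optimality conditions for minimizing $\tilde\Theta$ over the box. Being feasible, it is the variational equilibrium.

At any GNE with $h(\beta)\le1/4$, the shared constraints are inactive by (9). Such a GNE also minimizes $\tilde\Theta$ over the box. Strict convexity proves (b).

To prove (c), let player $N$ respond optimally to $\beta$. All shared constraints are active by (9). For $\nu<N$, the perturbed coefficient block is $B_\nu=\frac1{4N}\mathrm{Id}+\Xi_\nu$, where the entries of $\Xi_\nu$ are at most $\sigma$ in absolute value. Since $4Nm\sigma\le1/100$, the system $B_\nu^T\lambda_\nu=f_\nu$ has a solution with

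$$\|\lambda_\nu-4Nf_\nu\|_\infty\le12N\alpha/99 .$$

By (10), $\lambda_\nu>0$. Hence the KKT conditions of player $\nu$ hold, with zero multipliers for the bounds. $\square$

### 4.2 Two Players and One Shared Constraint

Our first network extracts many bits from one number by iterating a tent map; compare [29].

**Theorem 4.1.** *For unperturbed games with two players, one shared linear constraint, box constraints and a common strictly convex quadratic cost, it is NP-complete to decide whether there is more than one GNE. It is NP-hard even to distinguish a unique GNE from the presence of a GNE at $\ell_\infty$-distance at least $1/2$ from the variational equilibrium. Such games with $n$ variables can have GNE sets with $2^{\Omega(n)}$ connected components.*

*Proof.* For membership in NP, guess two polytopes in (4), possibly the same one, and check by linear programming that they contain distinct points.

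For hardness, take a formula in conjunctive normal form with $s$ variables and $c$ clauses. Here $p=1$. Introduce the nodes

$$\phi_1=[2\beta]_0^1,\qquad\phi_{j+1}=\big[\,[3\phi_j]_0^1-[3\phi_j-2]_0^1\,\big]_0^1\quad(j<s).$$

Represent the $j$th variable by $[6\phi_j-3]_0^1$ and its negation by $[3-6\phi_j]_0^1$. Represent each clause by $[\text{sum of its literals}]_0^1$, and put

$$h(\beta)=\big[\text{sum of the clause nodes}-(c-1)-[4\beta-2]_0^1\big]_0^1 .$$

Condition (7) holds. If $h(\beta)>0$, then every clause node is positive. Declaring variable $j$ true exactly when $\phi_j>1/2$ then satisfies the formula.

Conversely, take a satisfying assignment. Let $\phi_s\in\{0,1\}$ be the last truth value. Going backwards, set $\phi_j=1-\phi_{j+1}/3$ if variable $j$ is true, and $\phi_j=\phi_{j+1}/3$ otherwise. The input $\beta=\phi_1/2\le1/2$ reproduces these values and gives $h(\beta)=1$.

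Both $D$ and $U$ are polynomially bounded, so the game has polynomial binary length. Its variational equilibrium has $\beta=1$. The hardness assertions follow from Proposition 4.1.

Finally, take the formula whose $j$th clause consists of variable $j$ and its negation. Then $n=O(s)$, and $h>0$ forces $\phi_j\ne1/2$ for every $j$. By Proposition 4.1, the $2^s$ assignments give GNEs in different components. $\square$

### 4.3 The Exponent

Networks of constant depth give games that tolerate inverse-polynomial noise. Encoding cliques in the inputs of a shallow network is a known approach to parametrized hardness; see [17].

**Theorem 4.2.** *There is an absolute constant $c_0$ with the following property. Let $p=(N-1)m\ge2$. From a graph on $s$ vertices one can construct, and sample from, in time polynomial in $p$ and $s$, a distribution of games with $N$ players, $m$ shared constraints and a common strictly convex cost. It satisfies Assumptions A and B with $\kappa\le(ps)^{c_0}$ and $\zeta\le\kappa^{-34}$. In every realization, the GNE is unique if and only if the graph has no clique of size $p$, and $\mathrm{SOL}^{\mathrm{GNEP}}$ has more components than the graph has such cliques.*

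*Proof.* Number the inputs $\beta_1,\dots,\beta_p$ and the vertices $1,\dots,s$. For $i\in[p]$ and $v\in[s]$, two levels compute

$$\phi_{i,v}=\big[1-[4s\beta_i-2v]_0^1-[2v-4s\beta_i]_0^1\big]_0^1=\max\{0,\ 1-|4s\beta_i-2v|\}.$$

For fixed $i$, these functions are positive on disjoint open subintervals of $(0,3/4)$. Put

$$h(\beta)=\Big[\sum_{i<i'}\ \sum_{(v,v')\text{ adjacent}}[\phi_{i,v}+\phi_{i',v'}-1]_0^1-\binom p2+1\Big]_0^1 ,$$

where $(v,v')$ ranges over ordered pairs. Condition (7) holds.

Each inner sum has at most one nonzero term, and that term is at most 1. So $h(\beta)>0$ implies that every inner sum is positive. The intervals containing $\beta_1,\dots,\beta_p$ then identify a clique, and this clique is constant on each component of $\{h>0\}$. Conversely, a clique $\{v_1,\dots,v_p\}$ gives $h(\beta)=1$ at $\beta_i=v_i/(2s)$. Proposition 4.1 now yields both assertions about the GNEs, for every $\sigma$-perturbation. The variational equilibrium is a component by itself.

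Here $D=4$ and we may take $U=O(p^2s^2)$, so $1/\sigma=U^{56}$ is polynomial in $ps$. Draw each entry of $q^\circ,a^\circ,B_\nu^\circ$ uniformly from an interval of length $\sigma$ that contains its nominal value and lies in $[-1,1]$. Round it within that interval using $O(\log\kappa)$ bits. Every realization is a $\sigma$-perturbation, and Assumption B holds with $A=\mathrm{Id}$ and $\hat x=0$. $\square$

The randomized Exponential Time Hypothesis (ETH) asserts that no bounded-error algorithm solves 3-SAT in time subexponential in the number of variables. The deterministic reduction of [6] shows that, under this hypothesis, no bounded-error algorithm detects a $p$-clique in time $f(p)s^{o(p)}$ for any computable $f$.

**Corollary 4.1.** *Consider games with shared constraints under the assumptions of Theorem 3.2.*

*(a) For all fixed $N,m$ with $(N-1)m\ge2$, there are distributions with arbitrarily large $\kappa$ in which every realization has $\Omega(\kappa^{d/(2c_0)})$ components of GNEs. Any description of the GNE set as a union of polytopes needs that many polytopes.*

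*(b) Under the randomized ETH, no algorithm decides uniqueness of the GNE in expected time $f(d)(\kappa+L)^{o(d)}$ with $f$ computable. This remains true if $N=2$, and also if $m=1$.*

*Proof.* Note that $p\le d\le2p$. For (a), apply Theorem 4.2 to the complete graph, which has $\binom sp$ cliques of size $p$. For (b), take $(N,m)=(2,p)$ or $(p+1,1)$ and run the supposed algorithm on one sample. This decides the clique problem in expected time $f(d)(ps)^{o(p)}$. Stopping after three times this bound gives a bounded-error algorithm, a contradiction. $\square$

## 5 Concluding Remarks

For monotone linear-quadratic games in our random model, the cost of finding all GNEs is governed by the number $d$ of prices. The expected time is polynomial for fixed $d$, however many variables and individual constraints the players have, and for shared constraints the exponent is of order $Nm$. In the worst case, even two players and one shared constraint are enough for NP-hardness.

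The computed set is that of the perturbed game. We do not claim that it is close to the GNE set of the nominal game, since equilibria may disappear under perturbation. The constants in our exponents are far too large to predict running times, although they appear only in the analysis and Algorithm 1 uses no grid. We have not tested the method numerically. It remains open to find the best constants, to identify structured coupling matrices for which Theorem 3.2 holds without noise in $B$, and to treat nonlinear costs and constraints.
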